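\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tp}{top}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbbm 1}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\tV}{\widetilde V}

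\title{The entanglement-assisted strong converse for identification is optimal exactly for weakly low-noise channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of classical messages that can be identified through a quantum channel grows doubly exponentially in the number of channel uses. Singh recently showed that the entanglement-assisted capacity $C_E$ is a strong converse bound on the rate of this growth. The bound is attained at low noise, and it is loose for certain transpose-depolarizing channels.

We determine, for every finite-dimensional channel, whether this strong converse bound can be lowered. Call a channel weakly low-noise if some input ensemble attaining $C_E$ has non-negative average coherent information. For such channels, no smaller rate is a strong converse bound. For every other channel, we prove a strong converse at a rate $C_E-\kappa$, where $\kappa>0$ depends on the channel and is not evaluated. In particular, $C_{\ID}<C_E$ for all non-constant depolarizing channels beyond the hashing point, and for erasure and amplitude damping channels with noise parameter in $(1/2,1)$.
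\end{abstract}

\tableofcontents

\section{Introduction}

In the identification task of Ahlswede and Dueck \cite{AD}, the receiver picks one message and tests whether it was sent. With $n$ channel uses, the number of messages can be doubly exponential in $n$. The best rate at arbitrarily small errors is the identification capacity $C_{\ID}$. The best rate at any non-trivial fixed errors is the strong converse capacity $C^\dagger_{\ID}\ge C_{\ID}$, which is also the smallest strong converse bound. Both equal the transmission capacity for classical and classical-quantum channels \cite{AD,Lob,AW}. For a noiseless quantum channel, both are twice as large \cite{W04}.

No formula is known for general quantum channels. The quantum identification codes of Hayden and Winter \cite{HW} give $C_{\ID}\ge C_E$ for \emph{low-noise} channels, those for which some input attaining the entanglement-assisted capacity $C_E$ has positive coherent information. Winter asked whether this inequality always holds \cite{W13}. Upper bounds were obtained by soft covering \cite{APW}, by covering ellipsoids \cite{YBD}, and by Gaussian mean widths \cite{S1}. Singh \cite{S2} then proved that
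\begin{equation}\label{eq:singh}
C_{\ID}(\cN)\le C_{\ID}^\dagger(\cN)\le C_E(\cN)
\end{equation}
for every channel $\cN$.

Singh also answered Winter's question in the negative, using transpose-depolarizing channels whose tensor powers have the same outputs as those of a channel with smaller $C_E$. That argument needs such a second channel. For the depolarizing channel itself, and for the erasure channel, it remained possible that $C_E$ is the right answer at every noise level.

\subsection{Our contribution}

We decide when the second inequality in \eqref{eq:singh} is an equality. A finite input ensemble $\{p_x,\rho_x\}$ with purifications $\phi_x$ defines the state $\sum_xp_x|x\rangle\langle x|_X\otimes(\id_R\otimes\cN)(\phi_x)$. Its mutual information $I(XR:B)$ is at most $C_E(\cN)$, and we call the ensemble \emph{optimal} if equality holds.

\begin{definition}
A channel is \emph{weakly low-noise} if it has an optimal ensemble with $I(R\rangle BX)\ge0$.
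\end{definition}

For finite-dimensional channels we prove the following (Theorem~\ref{thm:main}).
\begin{itemize}
\item If $\cN$ is not weakly low-noise, then $C_{\ID}^\dagger(\cN)\le C_E(\cN)-\kappa$ for some $\kappa=\kappa(\cN)>0$. This bound even tolerates errors whose sum tends to one at a small exponential rate.
\item If $\cN$ is weakly low-noise, then $C^\dagger_{\ID}(\cN)=C_E(\cN)$.
\end{itemize}
Thus \eqref{eq:singh} is improved on every channel where a smaller strong converse bound exists. The first item is the main result. It applies to the standard noisy channels (Corollary~\ref{cor:examples}), and it shows that every channel which is not weakly low-noise exhibits strict superadditivity of $C_{\ID}$ (Corollary~\ref{cor:super}).

\subsection{Proof techniques}

As in \cite{S1,S2}, we cover the set of channel outputs using Gaussian widths in the Bures geometry. Those works apply the width estimate to one linear image of the entire state space. We first split each purified input into two parts, in a way that depends non-linearly on the input.

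The first part has an output of small density relative to a product state, even when a few channel uses are made noiseless. Its contribution to the output can therefore be approximated from one fixed set of reduced width. The second part lies close to a small subspace, on which the width is reduced as well. The difficulty is to keep the number of these subspaces well below $\exp(e^{nC_E})$.

Proposition~\ref{prop:key} achieves this. When the coherent information is negative, the squared Euclidean norm of the output is bounded, \emph{on positive inputs}, by a quadratic form of exponentially smaller trace. The reason is that the environment's state then has too small a rank to resemble a product of full-rank states.

We quantify this last fact by a variant of the entanglement sampling idea of Dupuis, Fawzi and Wehner \cite{DFW}. The use of few small subspaces is analogous to the container method in combinatorics \cite{BMS,ST}. Our codes at zero coherent information follow Winter's approach through random states and measure concentration \cite{W04}.

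\subsection{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and develops the geometric tools.
\item Section~\ref{sec:main} proves the characterization and applies it to examples.
\item Section~\ref{sec:disc} describes what is left open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

All spaces are finite-dimensional and all logarithms are natural. We write $\|\cdot\|_p$ for Schatten norms, $\cK^*$ for the Hilbert--Schmidt adjoint of a map, and $\one[\cdots]$ for spectral projectors. Identity factors are omitted. Vectors in $A\otimes R$ are identified with matrices, so that $\psi\phi^\dagger=\Tr_R|\psi\rangle\langle\phi|$. A \emph{form} is a positive semidefinite quadratic form, identified with the operator representing it.

The blocklength $n$ is always large enough. The symbol $\lesssim$ hides factors polynomial in $n$. The constants $c,C>0$ may change from line to line. They depend only on the single-use data and on the number $\gamma$ introduced below.

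\subsection{Identification and channel images}

An $(n,N,\lambda_1,\lambda_2)$ identification code for $\cN:\cL(A)\to\cL(B)$ consists of $N$ states $\omega_i$ and effects $\Lambda_i$ with
\[
\Tr\Lambda_i\cN^{\otimes n}(\omega_i)\ge1-\lambda_1,\qquad \Tr\Lambda_i\cN^{\otimes n}(\omega_j)\le\lambda_2\quad(i\ne j).
\]
Let $N_n$ be the largest possible $N$, replaced by $2$ if it is smaller. With $\lambda_1,\lambda_2>0$ ranging over $\lambda_1+\lambda_2<1$, set
\[
C_{\ID}=\inf_{\lambda_1,\lambda_2}\liminf_n\tfrac1n\log\log N_n,\qquad
C^\dagger_{\ID}=\sup_{\lambda_1,\lambda_2}\limsup_n\tfrac1n\log\log N_n.
\]
Let $I_n(\cN)$ be the set of output states of $\cN^{\otimes n}$, and let $\mathscr C_\eta$ denote the covering number by trace norm balls of radius $\eta$. The outputs of a code are $2(1-\lambda_1-\lambda_2)$ apart. Hence
\begin{equation}\label{eq:pack}
N\le\mathscr C_\eta(I_n(\cN))\qquad\text{if }1-\lambda_1-\lambda_2>\eta.
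\end{equation}
Recall that $C_E(\cN)$ is the maximum of $I(R:B)$ over pure inputs to one channel use \cite{BSST}. The theorem of Hayden and Winter, combined with fingerprinting \cite{HW,W13}, gives
\begin{equation}\label{eq:HW}
C_{\ID}(\cN)\ge\tfrac1nI(R:B^n)\quad\text{for every pure input to $\cN^{\otimes n}$ with }I(R\rangle B^n)>0.
\end{equation}

\subsection{Gaussian mean width}

For a bounded subset of a Hilbert space, put $w(\cS)=\E\sup_{X\in\cS\cup\{0\}}\operatorname{Re}\langle g,X\rangle$, where $g$ is a standard Gaussian vector. We use three standard facts \cite{LT,Ver,Tro}.
\begin{enumerate}
\item[(G1)] \emph{Sudakov's inequality.} The set $\cS$ is covered by $\exp(Cw(\cS)^2/\eta^2)$ balls of radius $\eta$.
\item[(G2)] The width is subadditive under sums and unchanged by convex hulls. It does not increase under $1$-Lipschitz maps fixing $0$. Every $X\in\cS$ has norm at most $Cw(\cS)$. If $\cS_1,\dots,\cS_N$ lie in the centered ball of radius $d$, then $w(\bigcup_j\cS_j)\le\max_jw(\cS_j)+d\sqrt{2\log N}$.
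\item[(G3)] Let $\cK$ be a linear map from $\cL(A)$ to a Hilbert space, let $q=\|\cK(\cdot)\|^2$, and set
\begin{equation}\label{eq:v}
v(q)=\max_{\|z\|=1}\sum_j\bigl[q(|z\rangle\langle j|)+q(|j\rangle\langle z|)\bigr],
\end{equation}
where $j$ runs over an orthonormal basis of $A$. The matrix Gaussian series bound gives
\[
w\bigl(\{\cK(\omega):\|\omega\|_1\le1\}\bigr)^2=(\E\|\cK^*g\|_\infty)^2\le Cv(q)\log(2\dim A).
\]
By the dual Sudakov inequality, the image of the unit ball under $\cK^*$ contains an $\eta$-net in operator norm of log-cardinality at most $Cv(q)\log(2\dim A)/\eta^2$.
\end{enumerate}
The sum in \eqref{eq:v} is a form in $z$ whose trace is $2\Tr q$.

Fix a full-rank state $\sigma$ on $B$, and let $s_i$ be the eigenvalues of $\sigma_n=\sigma^{\otimes n}$. Following \cite{S2}, we measure widths in $\cL(B^{\otimes n})$ with the Bures norm, given in an eigenbasis by $\|X\|_\sigma^2=\sum_{ij}2|X_{ij}|^2/(s_i+s_j)$. It dominates the trace norm on Hermitian operators. For general $X$,
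\begin{equation}\label{eq:bures}
\tfrac12\|X\|_1^2\le\|X\|_\sigma^2\le2\min\bigl\{\|\sigma_n^{-1/2}X\|_2^2,\ \|X\sigma_n^{-1/2}\|_2^2\bigr\}.
\end{equation}
If $O$ acts on $k$ sites, expanding it in matrix units gives $\|XO\|_\sigma\le C^k\|O\|_\infty\|X\|_\sigma$.

\begin{definition}
A family of subsets of the spaces $\cL(B^{\otimes n})$ is \emph{thin} if there is $\kappa>0$ such that, for large $n$, each member lies within trace norm distance $e^{-\kappa n}$ of a set $\cS$ with $w(\cS)^2\le e^{n(C_E(\cN)-\kappa)}$.
\end{definition}

By (G2), thinness is preserved by adjoints, convex hulls, sums of polynomially many members, and unions of $e^{O(n)}$ members. The next lemma handles much larger unions.

\begin{lemma}\label{lem:union}
Let $\cS_1,\dots,\cS_N$ have width at most $w_0$. Suppose that every point of $\cS$ is within trace norm distance $\eta$ of $\bigcup_j\cS_j$, and also within $\eta$ of the ball $\{\|Y\|_\sigma\le d\}$. Then $\cS$ is within $5\eta$ of a set of width at most $w_0+2d\sqrt{\log N}$.
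\end{lemma}

\begin{proof}
Let $\Phi(X)$ minimize $\|X-Y\|_1+2\eta\|Y\|_\sigma^2/d^2$ over $Y$. The map $\Phi$ is the identity minus the proximal map of a convex function. It is therefore $1$-Lipschitz for $\|\cdot\|_\sigma$, and $\Phi(0)=0$. Keep only the points $X\in\cS_j$ within $2\eta$ of the ball. For these the minimum is at most $4\eta$, so $\|X-\Phi(X)\|_1\le4\eta$ and $\|\Phi(X)\|_\sigma^2\le2d^2$. Apply (G2) to the images.
\end{proof}

\subsection{Products of irreducible channels}

A channel is \emph{irreducible} if no projector other than $0$ and $\one$ commutes with the whole range of its adjoint. If $V$ is a Stinespring isometry of such a channel and $0\le H\le\one$ acts on the environment, then
\begin{equation}\label{eq:irr}
V^\dagger HV\text{ is a projector}\quad\Longrightarrow\quad V^\dagger HV\in\{0,\one\}.
\end{equation}
Indeed, that projector $P$ satisfies $HV=VP$, so it commutes with $V^\dagger OV$ for every output operator $O$.

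A \emph{letter} is an irreducible channel together with a full-rank input state $\rho$. We denote the resulting output state by $\beta$ and the environment state by $\mu$, and we restrict both spaces to the supports of these states. A \emph{word} is a tensor product of $n$ letters from a fixed finite alphabet. We write $\cM$ for its channel and $\cM^c$ for the complementary channel. We reuse the symbols $V:\bA\to\bB\otimes\bE$ and $\rho,\beta,\mu$ for the tensor products. A subscript $S$ restricts a product to the sites in $S$.

Let $P^\rho_a$ be the eigenprojector of $\rho$ for the eigenvalue $e^{-a}$. Define $P^\beta_b$, $P^\mu_m$ and, for $\sigma_n$, $P^\sigma_b$ in the same way. Put
\[
D=\log\mu-\log\beta,\qquad \Pi_u=\one[D=u]=\sum_bP_b^\beta\otimes P^\mu_{b-u},\qquad J=S(\beta)-S(\mu).
\]
Each of the indices $a,b,m,u$ takes polynomially many values. In the state $V\rho V^\dagger$, the observable $D$ is a sum of bounded independent variables, and its mean $J$ is the coherent information.

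For a letter, define
\[
\cT(X)=\mu^{-1/4}\cM^c(\rho^{1/4}X\rho^{1/4})\mu^{-1/4},\qquad
\mathcal B(X)=\beta^{-1/4}\cM(\rho^{1/4}X\rho^{1/4})\beta^{-1/4}.
\]

\begin{lemma}\label{lem:gap}
Both maps are Hilbert--Schmidt contractions. The singular value $1$ of $\cT$ is simple, with singular vectors $\rho^{1/2}$ and $\mu^{1/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal R(H)=\mu^{-1/2}\cM^c(\rho^{1/2}H\rho^{1/2})\mu^{-1/2}$. Under $X=\rho^{1/4}H\rho^{1/4}$, the map $\cT^*\cT$ is similar to $\cM^{c*}\mathcal R$. The latter is unital and completely positive, so its spectral radius is $1$. The same argument applies to $\mathcal B$. Since $\cM^{c*}\mathcal R$ preserves the full-rank state $\rho$, its fixed points form a $*$-algebra. By \eqref{eq:irr}, this algebra has no non-trivial projector, so it consists of the scalars.
\end{proof}

Let $\mathsf E_i$ be the Hilbert--Schmidt projector onto the orthogonal complement of $\mu_i^{1/2}$ at site $i$, and let $\mathsf N=\sum_i\mathsf E_i$. For a fixed set $U$ of sites and a uniformly random set $S$ of given size, Hoeffding's comparison with sampling with replacement \cite{Hoe} gives
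\begin{equation}\label{eq:sample}
\E_S(1-c)^{|S\cap U|}\le e^{-c|S||U|/n}\qquad(0<c<1).
\end{equation}

\begin{lemma}\label{lem:exc}
For each $\alpha>0$ there is $\alpha'\in(0,1)$ with the following property. Let $R$ be any system, let $P$ be a projector on $\bE\otimes R$ with $\Tr\mu P\le e^{-\alpha n}$, and let $X=PX$. Then
\[
\|\one[\mathsf N\le\alpha'n]X\|_2^2\le e^{-\alpha'n}\|X\|_2^2,\qquad
\E_S\|\cT_S^*X\|_2^2\le2e^{-\alpha'|S|}\|X\|_2^2.
\]
The same holds with $\bA,\rho,\cT$ in place of $\bE,\mu,\cT^*$.
\end{lemma}

\begin{proof}
Let $Z$ be a unit vector in the range of $\one[\mathsf N\le k]$. Expand it in a product orthonormal basis that contains $\mu_i^{1/2}$ at each site. This gives $Z=\mu^{1/2}\sum_jO_j\otimes Z_j$ with at most $C^k\binom n{\le k}$ terms, where $\|O_j\|_\infty\le C^k$ and $\sum_j\|Z_j\|_2^2=1$. Hence
\[
|\langle Z,X\rangle|^2\le\|PZ\|_2^2\|X\|_2^2\le e^{-\alpha n}C^k\tbinom n{\le k}\|X\|_2^2.
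\]
The first bound follows when $k/n$ is small. Lemma~\ref{lem:gap} gives $\cT_i\cT_i^*\le\one-c\mathsf E_i$. Decomposing $X$ into joint eigenvectors of the $\mathsf E_i$ and using \eqref{eq:sample} gives the second bound, after decreasing $\alpha'$. The proof on the input side is identical.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Characterization and reduction to words}\label{sec:red}

\begin{theorem}[Optimality of the entanglement-assisted converse]\label{thm:main}
Let $\cN$ be a finite-dimensional quantum channel.
\begin{enumerate}
\item[(a)] If $\cN$ is not weakly low-noise, there is $\kappa>0$ such that, for large $n$,
\[
\log\mathscr C_{e^{-\kappa n}}(I_n(\cN))\le e^{n(C_E(\cN)-\kappa)}.
\]
The same bound holds for $\log N$ whenever an $(n,N,\lambda_1,\lambda_2)$ code has $1-\lambda_1-\lambda_2>e^{-\kappa n}$. In particular, $C_{\ID}(\cN)\le C_{\ID}^\dagger(\cN)\le C_E(\cN)-\kappa$.
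\item[(b)] If $\cN$ is weakly low-noise, then $C_{\ID}^\dagger(\cN)=C_E(\cN)$. If some optimal ensemble has $I(R\rangle BX)>0$, then also $C_{\ID}(\cN)=C_E(\cN)$.
\end{enumerate}
\end{theorem}

We start with (a). Restrict $B$ so that $\cN(\one)$ has full rank. Decompose $A=\bigoplus_xA_x$ into minimal subspaces invariant under the range of $\cN^*$. The restrictions $\cN_x$ are irreducible, and $\cN$ annihilates the off-diagonal blocks. Thus $I_n(\cN)$ is the convex hull of the sets of output states of the products $\cN_{x_1}\otimes\dots\otimes\cN_{x_n}$.

For a full-rank state $\sigma$ and a state $\rho$ on $A$, set
\[
f^\sigma(\rho)=S(\rho)-S(\cN^c(\rho))-\Tr\cN(\rho)\log\sigma.
\]
This function is concave in $\rho$ and convex in $\sigma$. Every ensemble satisfies
\begin{equation}\label{eq:fens}
I(XR:B)=\inf_\sigma\sum_xp_xf^\sigma(\rho_x).
\end{equation}

\begin{lemma}\label{lem:kkt}
Every maximizer $\rho_x$ of $f^\sigma$ among states on $A_x$ has full rank, and
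\begin{equation}\label{eq:kkt}
-\log\rho_x+\cN_x^{c*}(\log\mu_x)-\cN_x^*(\log\sigma)=f^\sigma(\rho_x)\one.
\end{equation}
\end{lemma}

\begin{proof}
We compare logarithmic singularities, as in \cite{Sid}. Let $P$ and $H$ project onto the kernels of $\rho_x$ and $\cN_x^c(\rho_x)$. Then $\cN_x^{c*}(H)\le P\ne\one$. If $P\neq0$, mixing in $P/\Tr P$ with weight $t$ changes $f^\sigma$ by
\[
\Bigl(1-\frac{\Tr P\cN_x^{c*}(H)}{\Tr P}\Bigr)t\log\frac1t+O(t).
\]
Maximality forces $\cN_x^{c*}(H)=P$, contradicting \eqref{eq:irr}. So $\rho_x$ has full rank, and \eqref{eq:kkt} is the first-order condition at an interior maximum.
\end{proof}

The pairs $(\cN_x,\rho_x)$ are therefore letters. For a word in them, put
\begin{equation}\label{eq:I}
I=\sum_if^\sigma(\rho_{x_i})=S(\rho)-S(\mu)-\Tr\beta\log\sigma_n.
\end{equation}

\begin{proposition}\label{prop:word}
Fix $\sigma$, maximizers $\rho_x$, and $\gamma>0$. Consider the words satisfying
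\[
\text{\rm(i)}\ \ I\le n(C_E-\gamma)\qquad\text{or}\qquad\text{\rm(ii)}\ \ I\le nC_E\ \text{ and }\ J\le-\gamma n.
\]
Their sets of output states form a thin family.
\end{proposition}

This is proved in Sections~\ref{sec:thin}--\ref{sec:assembly}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By the minimax theorem, $C_E=\inf_\sigma\max_\rho f^\sigma(\rho)$. The maximum diverges as $\sigma$ becomes singular, so the infimum is attained at a full-rank state $\sigma_*$. Fix a distribution $p$ on the blocks. Consider the ensembles $\{p_x,\rho_x\}$ with $\rho_x$ supported on $A_x$.

If none of them is optimal, then \eqref{eq:fens} and the minimax theorem give a full-rank $\sigma$ with $\sum_xp_x\max_{\rho_x}f^\sigma(\rho_x)<C_E$. For some $\gamma>0$, condition (i) then holds for all words whose letter frequencies are near $p$.

If one of them is optimal, take $\sigma=\sigma_*$. By \eqref{eq:fens}, its states with $p_x>0$ maximize $f^\sigma$. Use these states, and arbitrary maximizers on the other blocks. By assumption the ensemble has negative average coherent information. For some $\gamma>0$, condition (ii) then holds for all words whose letter frequencies are near $p$.

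Finitely many such neighborhoods cover the simplex. For each of them, the convex hull of the outputs of its words is thin, with respect to its own $\sigma$. By (G1) and \eqref{eq:bures}, this hull has a trace norm $e^{-\kappa'n}$-net of log-cardinality at most $e^{n(C_E-\kappa')}$, for some $\kappa'>0$. Every point of $I_n(\cN)$ is a convex combination of one point from each hull. Discretizing the weights adds $O(n)$ to the log-cardinality. This is negligible because $C_E>0$, constant channels being weakly low-noise. The statement about codes follows from \eqref{eq:pack}.
\end{proof}

\subsection{Two thin families}\label{sec:thin}

For $W:\bA\to B^{\otimes n}\otimes\bE$, put $\Gamma(W)=\|\Tr_B\sigma_n^{-1/2}WW^\dagger\sigma_n^{-1/2}\|_\infty$. Its square root is a norm. For a unit vector $z$,
\[
\sum_j\bigl\|\Tr_E[W|z\rangle\langle j|W^\dagger]\sigma_n^{-1/2}\bigr\|_2^2
=\Tr\bigl[\Tr_B(W|z\rangle\langle z|W^\dagger)\,\Tr_B(\sigma_n^{-1/2}WW^\dagger\sigma_n^{-1/2})\bigr].
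\]
So (G3) and \eqref{eq:bures} give the following version of the max-information bound of \cite{S2}:
\begin{equation}\label{eq:cost}
w\bigl(\{\Tr_EW\omega W^\dagger:\|\omega\|_1\le1\}\bigr)^2\lesssim\|W\|_\infty^2\,\Gamma(W).
\end{equation}

Let $V_{abm}=(P_b^\sigma\otimes P_m^\mu)VP_a^\rho$. For small $\delta>0$, let $W_\delta$ be the sum of the blocks $V_{abm}$ with $a+b-m\le I+\delta n$. Expanding each tensor factor in $t$ and using \eqref{eq:kkt} gives, for $0\le t\le1$,
\[
e^{t(a+b-m)}\|V_{abm}\|_\infty\le\|(\sigma_n^{-t}\otimes\mu^t)V\rho^{-t}\|_\infty\le e^{tI+Ct^2n}.
\]
Also, $P_a^\rho\le e^a\rho$ gives $\Gamma(V_{abm})\le e^{a+b-m}$. Taking $t$ proportional to $\delta$, we obtain
\begin{equation}\label{eq:W}
\|V-W_\delta\|_\infty\le e^{-c\delta^2n},\qquad\Gamma(W_\delta)\lesssim e^{I+\delta n}.
\end{equation}
With \eqref{eq:cost}, this proves Proposition~\ref{prop:word} in case (i). For the rest of this subsection, assume (ii).

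Call a subspace of $\bA$ \emph{$\alpha$-small} if it lies in the range of a projector $P$ that commutes with $\rho$ and has $\Tr\rho P\le e^{-\alpha n}$. A sum of boundedly many $\alpha$-small subspaces is $\alpha/2$-small.

\begin{lemma}\label{lem:small}
For fixed $\alpha>0$, the sets $\{\cM(\omega):\omega\in\cL(\cV),\ \|\omega\|_1\le1\}$ with $\cV$ an $\alpha$-small subspace form a thin family.
\end{lemma}

\begin{proof}
Let $P\le P_a^\rho$ be a projector with $\Tr\rho P\le e^{-\alpha n}$, and put $H_m=P_m^\mu\cM^c(P)P_m^\mu$. Apply Lemma~\ref{lem:exc} to $X=P$, with $S$ consisting of all sites. Keeping only the diagonal blocks of $\cT(P)$ gives
\[
\sum_me^{m-a}\Tr H_m^2\le2e^{-\alpha'n}\Tr P.
\]
Let $\Lambda=\sum_mP_m^\mu\one[H_m\le e^{a-m-\alpha'n/2}]$. Then $\|(\one-\Lambda)VP\|_2^2\le2e^{-\alpha'n/2}\Tr P$. Hence some projector $P'\le P$ of at least half the rank satisfies $\|(\one-\Lambda)VP'\|_\infty^2\le4e^{-\alpha'n/2}$.

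Fix a small $\delta\le\alpha'/4$. The operator $\Lambda W_\delta P'$ is exponentially close to $VP'$. By the definition of $\Lambda$, we have $\Gamma(\Lambda V_{abm}P')\le e^{a+b-m-\alpha'n/2}$. Therefore $\Gamma(\Lambda W_\delta P')\lesssim e^{I-\alpha'n/4}$.

Repeating the argument with $P-P'$ exhausts $P$ in $O(n)$ steps. Summing over these steps and over $a$ gives an operator $W$ of bounded norm, exponentially close to $V$ on $\cV$, with $\Gamma(W)\lesssim e^{I-\alpha'n/4}$. Now apply \eqref{eq:cost}.
\end{proof}

\begin{lemma}\label{lem:tangent}
The sets $\{\cM(\rho^{1/2}Y):\|Y\|_2\le1\}$ form a thin family.
\end{lemma}

\begin{proof}
View $\rho^{1/2}$ and $\xi=Y^\dagger$ as vectors in $\bA\otimes R$, and let $\Psi=V\rho^{1/2}$. The operator in question is $\Tr_{ER}|\Psi\rangle\langle V\xi|$. Let $\Theta_B$ and $\Theta_E$ be the typical projectors on which $-\log\beta$ and $-\log\mu$ are within $\delta n$ of $S(\beta)$ and $S(\mu)$. The vector $\Psi'=\Theta_B\Theta_E\Psi$ is exponentially close to $\Psi$. Its output marginal is at most $e^{-S(\beta)+\delta n}\one$.

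Let $P\le\Theta_E$ be the support projector of its $\bE R$ marginal. The rank of $P$ is at most $e^{S(\beta)+\delta n}$. The operator $X=\mu^{1/4}P\mu^{1/4}$ has the same rank and is also supported under $\Theta_E$. Thus $\|X\|_2^2$ and the $\mu$-weight of the support of $X$ are both at most $e^{J+2\delta n}$. Take $\delta\le\gamma/4$ and let $\alpha'$ be the constant of Lemma~\ref{lem:exc} for $\alpha=\gamma/2$. With $H=V^\dagger PV$, we get
\[
\sum_ae^{-a}\|P_a^\rho HP_a^\rho\|_2^2\le\|\cT^*X\|_2^2\le2e^{J+2\delta n-\alpha'n}.
\]
So $\Lambda_a=\one[P_a^\rho HP_a^\rho\ge e^{-\delta n}]$ has rank at most $2e^{a+J+4\delta n-\alpha'n}$. Moreover, $\|PV(P_a^\rho-\Lambda_a)\|_\infty^2\le e^{-\delta n}$. Up to an exponentially small trace norm error, the operator in question therefore equals
\[
\sum_a\Tr_{ER}|\Psi'\rangle\langle\Theta_EW_\delta\Lambda_a\xi|.
\]
In the $a$th term, only labels $b\le I+S(\mu)-a+2\delta n$ occur. By \eqref{eq:bures}, this term is a linear function of $\Lambda_a\xi$ whose squared norm, as a map into the Bures space, is at most $Ce^{I-J-a+3\delta n}$. Multiplying by the rank of $\Lambda_a$ bounds its squared width by $Ce^{I+7\delta n-\alpha'n}$. Choose $\delta<\alpha'/7$.
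\end{proof}

\subsection{A quadratic bound on positive inputs}

In this subsection the alphabet is arbitrary. Put $\tV=\mu^{-1/4}V$ and
\[
Z_u(\omega)=\Tr_E[\Pi_u\tV\omega\tV^\dagger\Pi_u],\qquad q_u(\omega)=\|Z_u(\omega)\|_2^2.
\]
For a real number $h$, let $\bA_h$ be the range of $\one[\rho\ge e^{-h}]$. For a form $q$ on $\cL(\bA_h)$, write
\[
\tp(q)=e^{-h}\|q\|_\infty,\qquad\tr(q)=e^{-2h}\Tr q.
\]
If $q$ is the restriction of a form on $\cL(\bA)$, then $\tp(q)$ is at most the norm of $X\mapsto q(\rho^{1/4}X\rho^{1/4})$. Likewise, $\tr(q)$ is at most the trace of $X\mapsto q(\rho^{1/2}X\rho^{1/2})$. We estimate the two quantities through these substitutions. They give
\begin{equation}\label{eq:basic}
\tp(q_u)\le e^{-u},\qquad\tr(q_u)\le\Pr[D=u].
\end{equation}
For the first bound, the completely positive maps $X\mapsto e^{u/2}Z_u(\rho^{1/4}X\rho^{1/4})$ sum to $\mathcal B$ followed by the pinching in the eigenspaces of $\beta$. This sum is a contraction. By Perron--Frobenius theory, the $2\to2$ norm of a completely positive map is attained at a positive operator, so each summand is a contraction too. For the second bound, the trace in question is $\Tr H^2$ with $H=\Tr_B[\Pi_u\tV\rho\tV^\dagger\Pi_u]$. We have $0\le H\le\mu^{1/2}$ and $\Tr\mu^{1/2}H=\Pr[D=u]$.

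The next result gains an exponential factor in the trace, at a much smaller cost in the norm.

\begin{proposition}\label{prop:key}
Fix an alphabet and $\gamma,\varepsilon>0$. For every sufficiently small $\kappa>0$ and all large $n$, the following holds. For every word with $J\le-\gamma n$ and all $h,u_0$, there is a form $Q$ on $\cL(\bA_h)$ such that
\[
q_{u_0}(\omega)\le Q(\omega)\ \text{ for all }\omega\ge0,\qquad\tp(Q)\le e^{-u_0+\varepsilon\kappa n},\qquad\tr(Q)\le e^{-\kappa n}.
\]
\end{proposition}

\begin{proof}
Hoeffding's inequality and \eqref{eq:basic} give
\begin{equation}\label{eq:tail}
\tr(q_u)\le e^{-cn}\qquad(u>-\gamma n/2).
\end{equation}
If $u_0>-\gamma n/2$, we can thus take $Q=q_{u_0}$. Assume from now on that $u_0\le-\gamma n/2$.

For $\omega=\psi\psi^\dagger$, let $Y_u$ be the $\bE R$ marginal of the vector $\Pi_u\tV\psi$. Then $\|Y_u\|_2^2=q_u(\omega)$. The operator $Y_u$ is block diagonal, and its block under $P^\mu_{b-u}$ has rank at most $\Tr P_b^\beta$. Its support projector $P$ therefore satisfies
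\[
\Tr\mu P\le\sum_be^{u-b}\Tr P_b^\beta=e^u.
\]
So Lemma~\ref{lem:exc} applies to $Y_u$ whenever $u\le-\gamma n/2$. Denote its constant for $\alpha=\gamma/2$ by $\gamma'$.

For a single letter, put $M_u=V^\dagger\Pi_uV$. Call the letter \emph{flat} if $M_u\rho M_{u'}=0$ for all $u\ne u'$. We distinguish two cases.

\medskip\noindent\textbf{Case 1: at least $\gamma'n/2$ sites are not flat.} Let $\Delta>0$ be small and put $\theta=u_0+\Delta n$. We first bound $q_u$ for $u>\theta$, and then transfer the bound to $u_0$ by analyticity.

\emph{Step 1: levels above $\theta$.} Let $S$ be a random set of $\lfloor c_0\Delta n\rfloor$ sites. The constant $c_0$ is chosen so that $\|D_S\|_\infty\le\Delta n/2$ and $\dim\bA_S\le e^{\Delta n/2}$. Write $q^{S^c}_{u'}$ for the forms of the subword outside $S$, and set
\[
Q_1(\omega)=\E_S\sum_{u'\ge u_0+\Delta n/2}q_{u'}^{S^c}\bigl(\Tr_S[\rho_S^{-1/2}\omega]\bigr).
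\]
Under the two substitutions above, the partial trace becomes $X\mapsto\Tr_SX$ and $X\mapsto\Tr_S[\rho_S^{1/2}X]$. These maps have squared norms $\dim\bA_S$ and $1$. The estimates behind \eqref{eq:basic} thus give $\tp(Q_1)\lesssim e^{-u_0}$ and $\tr(Q_1)\le1$.

Let $\theta<u\le-\gamma n/2$ and $\Pi'=\one[D_{S^c}\ge u_0+\Delta n/2]$, so that $\Pi_u\le\Pi'$. Let $X_S$ be obtained by tracing out $\bB_{S^c}$ from the vector $\Pi'(\rho_S^{-1/4}\otimes\tV_{S^c})\psi$. Splitting $\Pi'$ into eigenprojectors and using the triangle inequality for the Schatten $4$-norm gives $\E_S\|X_S\|_2^2\lesssim Q_1(\omega)$.

The operator $\cT_SX_S$ is the $\bE R$ marginal of $\Pi'\tV\psi$. Its pinching in the eigenspaces of $\mu$ dominates $Y_u$, and $Y_u$ is invariant under this pinching. Hence
\[
\|Y_u\|_2^4\le\bigl(\E_S\langle Y_u,\cT_SX_S\rangle\bigr)^2\le\E_S\|\cT_S^*Y_u\|_2^2\ \E_S\|X_S\|_2^2.
\]
By Lemma~\ref{lem:exc}, there is $c_1>0$, independent of $\Delta$, such that
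\begin{equation}\label{eq:stepA}
q_u(\omega)\lesssim e^{-c_1\Delta n}Q_1(\omega)\qquad(\omega\ge0,\ \ \theta<u\le-\gamma n/2).
\end{equation}

\emph{Step 2: localization in frequency.} Some non-flat letter occurs at $n_0\ge cn$ sites. Let $\mathsf P_k$ be the Hilbert--Schmidt projector on $\cL(\bB)$ onto the span of product operators that are parallel to $\beta_i^{1/2}$ at exactly $k$ of these sites, and orthogonal to it at the other $n_0-k$. For real $y$, put $\widehat Z_y=\sum_ue^{-iyu}Z_u$.

The map $X\mapsto\widehat Z_y(\rho^{1/2}X\rho^{1/2})$ is the tensor product of the single-letter maps
\[
\cK_y(X)=\Tr_E[e^{-iyD}\tV\rho^{1/2}X\rho^{1/2}\tV^\dagger],
\]
followed by the pinching in the eigenspaces of $\beta$. That pinching commutes with $\mathsf P_k$. Each $\cK_y$ has Hilbert--Schmidt norm $1$, because $\Tr_B\tV\rho\tV^\dagger=\mu^{1/2}$. Consequently
\begin{equation}\label{eq:bin}
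\tr\bigl(\|\mathsf P_k\widehat Z_y(\cdot)\|_2^2\bigr)\le\Pr[\operatorname{Bin}(n_0,\pi(y))=k],
\end{equation}
where, for the chosen letter,
\[
\pi(y)=\|\cK_y^*(\beta^{1/2})\|_2^2=\sum_{u,u'}e^{-(u+u')/2}e^{iy(u-u')}\Tr[\rho M_u\rho M_{u'}].
\]
The traces are non-negative. One with $u\ne u'$ is positive, since the letter is not flat. So $\pi$ is not constant.

Fix $r=c_1/12$, and let $\nu_t$ be the Poisson measure on $\mathbb R$ of the point $t+ir$. We claim that there is $\zeta>0$, independent of $\Delta$, for which the sets $U_k=\{y:|\pi(y)-k/n_0|\le\zeta\}$ satisfy
\begin{equation}\label{eq:harm}
\nu_t(U_k)\le\tfrac12\qquad\text{for all }t,\ k,\ n_0.
\end{equation}
Indeed, the translates of $\pi$ lie in a compact family of non-constant exponential polynomials. If the claim failed, a uniform limit of translates would be constant on a set of $\nu_0$-measure at least $1/2$. This is impossible for a non-constant real-analytic function.

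\emph{Step 3: transfer to $u_0$.} Let $\Lambda(u)=\max\{0,1-|u-u_0|\}$ and $\tilde q=\|\sum_u\Lambda(u)Z_u(\cdot)\|_2^2$. Then $q_{u_0}\le\tilde q$ on positive operators, and $\tp(\tilde q)\lesssim e^{-u_0}$.

For arbitrary $\omega$, the function $F(z)=\sum_{u\le\theta}e^{iz(\theta-u)}Z_u(\omega)$ is bounded and analytic in the upper half-plane. The function $s\mapsto e^{rs}\Lambda(\theta-s)$ is $e^{r\Delta n}$ times a translate of a fixed compactly supported Lipschitz function. Fourier inversion therefore gives
\[
\sum_u\Lambda(u)Z_u(\omega)=\int\chi(t)F(t+ir)\,dt,\qquad\int|\chi(t)|\,dt\le Ce^{r\Delta n}.
\]
Put $\alpha=2r\Delta$, so that $3\alpha=c_1\Delta/2$. Let $\varphi_k=-\alpha n$ on $U_k$ and $\varphi_k=3\alpha n$ elsewhere. By \eqref{eq:harm}, $\int\varphi_k\,d\nu_t\ge\alpha n$. Since $\log\|\mathsf P_kF\|_2$ is subharmonic, the Poisson and Jensen inequalities give
\[
\|\mathsf P_kF(t+ir)\|_2^2\le e^{-\alpha n}\int e^{\varphi_k(y)}\|\mathsf P_kF(y)\|_2^2\,d\nu_t(y).
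\]
Averaging over $t$ yields a probability measure $\nu$, independent of $\omega$, with
\[
\tilde q(\omega)\le C\sum_k\int e^{\varphi_k(y)}\|\mathsf P_kF(y)\|_2^2\,d\nu(y).
\]
On the real line, $e^{-iy\theta}F(y)=\widehat Z_y(\omega)-\sum_{u>\theta}e^{-iyu}Z_u(\omega)$. So $\tilde q\le q'+q''$ as forms, where
\[
q'=n^Ce^{3\alpha n}\sum_{\theta<u\le-\gamma n/2}q_u
\]
and $q''$ collects the contributions of $\widehat Z_y$ and of the levels $u>-\gamma n/2$. By \eqref{eq:tail}, \eqref{eq:bin} and Hoeffding's inequality,
\[
\tr(q'')\lesssim e^{-\alpha n}+e^{3\alpha n}\bigl(e^{-2\zeta^2n_0}+e^{-cn}\bigr).
\]
Fix $\Delta$ so small that this decays exponentially. The positive part $(\tilde q-q')_+$ has norm at most that of $\tilde q$ and trace at most that of $q''$. By \eqref{eq:stepA}, the form
\[
Q=(\tilde q-q')_++n^Ce^{-c_1\Delta n/2}Q_1
\]
has the required properties for all small $\kappa$.

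\medskip\noindent\textbf{Case 2: fewer than $\gamma'n/2$ sites are not flat.} Here we insert errors orthogonal to the channel at a few sites.

\emph{Step 1: flat letters.} Flatness gives $M_u\rho=M_u\rho M_u$. So the $M_u$ are projectors commuting with $\rho$. Thus $DV=VG$, where $G=\sum_uuM_u$ commutes with $\rho$.

Let $\mathcal O$ be the algebra of environment operators that preserve the range of $V$. Since $e^{tD}$ preserves this range, $\mathcal O$ is invariant under conjugation by powers of $\mu$. If $H$ is a projector in the $*$-algebra $\mathcal O\cap\mathcal O^\dagger$, then $V^\dagger HV$ is a projector. By \eqref{eq:irr} and the full rank of $\mu$, we get $H\in\{0,\one\}$. Hence $\mathcal O\cap\mathcal O^\dagger=\mathbb C\one$.

Let $\mathsf F$ and $\mathsf F'$ project onto the orthogonal complements of $\mu^{1/2}\mathcal O^\dagger$ and $\mu^{1/2}\mathcal O$. These two spaces are adjoints of each other, and they intersect in $\mathbb C\mu^{1/2}$. Therefore
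\begin{equation}\label{eq:FF}
\mathsf F+\mathsf F'\ge c\,\mathsf E.
\end{equation}

Let $\cK=\Tr_E\tV(\cdot)\tV^\dagger$, with Kraus operators $K_i$, and let $\cK^c=\Tr_B\tV(\cdot)\tV^\dagger$. Choose a basis $\{N_j\}$ of the orthogonal complement of $\operatorname{span}\{K_i\rho\}$. Define
\[
\mathcal E(\xi)=\sum_jN_j\xi N_j^\dagger,\qquad\mathcal D(\xi)=\bigl(\Tr N_j\xi K_i^\dagger\bigr)_{ij}.
\]
If $\mathcal D(\xi)=0$, then every $K_i\xi^\dagger$ lies in that span. So $V\xi^\dagger=OV\rho$ for an environment operator $O$, which belongs to $\mathcal O$. Then $\cK^c(\xi)=\mu^{3/4}O^\dagger\mu^{-1/4}$ is annihilated by $\mathsf F$. This inclusion of kernels gives
\begin{equation}\label{eq:DD}
\mathcal D^*\mathcal D\ge c\,\cK^{c*}\mathsf F\cK^c.
\end{equation}

\emph{Step 2: inserting errors.} Let $L$ be the set of flat sites, so $|L|\ge n/2$. Let $P_s=\one[\sum_{i\in L}G_i=s]$. For $\omega\ge0$, the pinching inequality gives $q_{u_0}(\omega)\lesssim\sum_sq_{u_0}(P_s\omega P_s)$. We treat each term separately. Put
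\[
X=(\id_L\otimes Z^{L^c}_{u_0-s})(P_s\omega P_s),\qquad\text{so that}\qquad Z_{u_0}(P_s\omega P_s)=\cK_L(X).
\]

Let $Y$ be the operator $Y_{u_0}$ for the input $P_s\omega P_s$. Lemma~\ref{lem:exc} gives $\sum_{i\in L}\langle Y,\mathsf E_iY\rangle\ge(\gamma'n/3)\|Y\|_2^2$. Since $Y$ is Hermitian, $\langle Y,\mathsf F_iY\rangle=\langle Y,\mathsf F'_iY\rangle$. By \eqref{eq:FF}, the observable $\sum_{i\in L}\mathsf F_i$ has mean at least $cn$ in the normalized vector $Y$. It thus exceeds $cn/2$ with probability at least $c/2$. For a random subset $S\subseteq L$ of size $k$, with $1\le k\le cn/4$, it follows that
\[
\E_S\Bigl\langle Y,\prod_{i\in S}\mathsf F_i\,Y\Bigr\rangle\ge C^{-k}\|Y\|_2^2.
\]

Let $\xi$ be obtained by tracing out $\bB_{L^c}$ from the vector $\one[D_{L^c}=u_0-s]\tV_{L^c}P_s\psi$. This vector purifies $X$, and $Y=\cK^c_L(\xi)$. For bipartite vectors $\phi,\phi'$, the inner product of their first marginals equals $\|\Tr_1|\phi'\rangle\langle\phi|\|_2^2$. Apply this to each pair of Kraus operators, and then use \eqref{eq:DD}:
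\[
\bigl\langle\cK_L(X),(\mathcal E_S\otimes\cK_{L\setminus S})(X)\bigr\rangle=\|(\mathcal D_S\otimes\cK^c_{L\setminus S})(\xi)\|_2^2\ge c^k\Bigl\langle Y,\prod_{i\in S}\mathsf F_i\,Y\Bigr\rangle.
\]
Since $\|\cK_L(X)\|_2=\|Y\|_2$, averaging over $S$ and using Cauchy--Schwarz gives
\[
q_{u_0}(P_s\omega P_s)\le Q_s(\omega):=C^k\bigl\|\E_S(\mathcal E_S\otimes\cK_{L\setminus S})(X)\bigr\|_2^2.
\]

\emph{Step 3: norm and trace.} On a flat letter, $\tV=\beta^{-1/4}Ve^{-G/4}$. After multiplying the input by $(e^G\rho)^{1/4}$ on both sides, $\cK$ becomes the contraction $\mathcal B$, and $\mathcal E$ has bounded norm. Together with the estimate behind \eqref{eq:basic} on $L^c$, this gives $\tp(Q_s)\le C^ke^{-s}e^{-(u_0-s)}$.

After multiplying the input by $\rho^{1/2}$ on both sides, $\cK$ has Hilbert--Schmidt norm $1$. It is also orthogonal to $\mathcal E$, by the choice of the $N_j$. The terms belonging to different sets $S$ are then orthogonal, so
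\[
\tr(Q_s)\le C^k\binom{|L|}k^{-1}\le(Ck/n)^k.
\]
Take $k=\lfloor c\varepsilon\kappa n\rfloor$ and $Q=n^C\sum_sQ_s$. The bound on $\tp(Q)$ holds for a suitable $c$. The bound on $\tr(Q)$ holds for small $\kappa$, because $\log(n/k)\to\infty$ as $\kappa\to0$.
\end{proof}

\subsection{Proof of the strict converse}\label{sec:assembly}

It remains to prove Proposition~\ref{prop:word} in case (ii). We choose positive parameters $\alpha,\varepsilon,\kappa,\delta$ in this order, each sufficiently small in terms of the earlier ones. Put $\eta=e^{-\delta n}$.

\medskip\noindent\textbf{Step 1: a form and a good subspace.}
Let $T$ be a random set of $\lceil\tau n\rceil$ sites. Replace the channels at these sites by identity channels, keeping the input states. The result is a word over a larger finite alphabet, and we mark its data by a superscript $T$. For a constant $C_1\ge1$, the level $u_1=J+C_1\tau n$ satisfies $J^T\le u_1$ and $\Pr[D^T>u_1]\le e^{-c\tau^2n}$. Set $\tau=\kappa/(8C_1)$. Then $J^T\le-\gamma n/2$.

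Let $\bA_{\rm typ}$ be the subspace on which $-\log\rho$ is within $\delta n$ of $S(\rho)$, and let $h=S(\rho)+\delta n$. Proposition~\ref{prop:key} gives forms $Q_{T,u}$ that dominate $q_u^T$ on positive operators. On $\cL(\bA_{\rm typ})$, put $Q=\E_T\sum_{u\le u_1}e^uQ_{T,u}$. Then
\begin{equation}\label{eq:Q}
\|Q\|_\infty\lesssim e^{h+\varepsilon\kappa n},\qquad\Tr Q\lesssim e^{2h+J-7\kappa n/8}.
\end{equation}

Define
\begin{gather*}
\Theta_\sigma=\one[-\log\sigma_n\le-\Tr\beta\log\sigma_n+\tau n],\qquad\Theta_\beta=\one[\beta\le e^{-S(\beta)+\tau n}],\\
H=\cM^*(2\one-\Theta_\sigma-\Theta_\beta)+\E_T(V^T)^\dagger\one[D^T>u_1]V^T.
\end{gather*}
We have $\Tr\rho H\le3e^{-c\tau^2n}$. So the compression of $H$ to $\bA_{\rm typ}$ has at most $3\eta^{-2}e^{h-c\tau^2n}$ eigenvalues above $\eta^2$. Similarly, by \eqref{eq:Q}, the form in $z$ in \eqref{eq:v} for $q=Q$ has $\lesssim e^{S(\rho)+2\delta n-3\kappa n/8}$ eigenvalues above $e^{S(\rho)+J-\kappa n/2}$. Let $\bA_0\subseteq\bA_{\rm typ}$ be the orthogonal complement of all these eigenvectors, and restrict $Q$ to $\cL(\bA_0)$. Then
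\begin{equation}\label{eq:good}
\langle z|H|z\rangle\le\eta^2\|z\|^2\quad(z\in\bA_0),\qquad v(Q)\le e^{S(\rho)+J-\kappa n/2}.
\end{equation}

A subspace of $\bA_{\rm typ}$ of dimension $\lesssim e^{S(\rho)-3\delta n}$ is $\delta$-small. To see this, take the span of its projections onto the eigenspaces of $\rho$. By Hoeffding's inequality, $\bA_{\rm typ}^\perp$ is $c\delta^2$-small. Hence $\bA_0^\perp\subseteq\bA$ is $c\delta^2$-small as well.

\medskip\noindent\textbf{Step 2: vectors on which $Q$ is small.}
For a letter, let $\cG(X)=\beta^{-1/2}\cM(\rho^{1/2}X)$. It is a Hilbert--Schmidt contraction, since the Schwarz inequality gives $\|\rho^{1/2}\cM^*(O)\|_2\le\|\beta^{1/2}O\|_2$.

Suppose that $\xi\in\bA_0\otimes R$ satisfies $\|\xi\|\le1$ and $Q(\xi\xi^\dagger)\le2K$. We claim that for every $\phi\in\bA\otimes R$ with $\|\phi\|\le2$ there are operators $X_T$ with
\begin{equation}\label{eq:dense}
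\|\cM(\xi\phi^\dagger)-\beta^{1/2}X\|_1\lesssim\eta,\qquad X=\E_T\cG_TX_T,\qquad\E_T\|X_T\|_2^2\lesssim K/\eta^2.
\end{equation}
View $\Psi=\Pi_u^TV^T\xi$ as a matrix from the environment and $R$ to the output. Then $\Psi\Psi^\dagger$ commutes with $\beta^T$, and
\[
r_{T,u}:=e^uq_u^T(\xi\xi^\dagger)=\Tr\bigl[(\beta^T)^{-1}(\Psi\Psi^\dagger)^2\bigr].
\]
Multiply $\Psi$ on the left by $\one[\Psi\Psi^\dagger\le r_{T,u}\eta^{-2}\beta^T]$. This changes it by at most $\eta$ in $2$-norm. The result has the form $(\beta^T)^{1/2}O_{T,u}$ with $\|O_{T,u}\|_\infty^2\le r_{T,u}/\eta^2$.

Put $X_T=\sum_{u\le u_1}O_{T,u}(V^T\phi)^\dagger$. Since $\E_T\sum_{u\le u_1}r_{T,u}\le2K$, the last bound in \eqref{eq:dense} holds. By \eqref{eq:good}, the levels $u>u_1$ contribute at most $2\eta$ on average. So $\E_T\|\cM^T(\xi\phi^\dagger)-(\beta^T)^{1/2}X_T\|_1\lesssim\eta$. Applying the original channels on $T$ and averaging proves \eqref{eq:dense}.

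By \eqref{eq:good}, we also have $\|(\one-\Theta_\sigma\Theta_\beta)V\xi\|\le2\eta$. Thus $\cM(\xi\phi^\dagger)$ is within distance $\lesssim\eta$ of $\Theta_\sigma\Theta_\beta\beta^{1/2}X$. By \eqref{eq:bures} and \eqref{eq:I},
\begin{equation}\label{eq:radius}
\|\Theta_\sigma\Theta_\beta\beta^{1/2}X\|_\sigma^2\lesssim e^{I-S(\rho)-J+2\tau n}K/\eta^2.
\end{equation}

\medskip\noindent\textbf{Step 3: the lowest threshold.}
Let $K_0=e^{2\varepsilon\kappa n}$. We show that the operators $\cM(\xi\phi^\dagger)$ of Step 2 with $K=K_0$ form a thin family. In this case $\E_T\|X_T\|_2^2\le e^{3\varepsilon\kappa n}$.

Let $\mathsf E'_i$ project onto the orthogonal complement of the fixed space of $\cG_i\cG_i^*$. Then $\cG_i\cG_i^*\le\one-c\mathsf E_i'$. Duality, Cauchy--Schwarz and \eqref{eq:sample} give
\[
\bigl\|\one[\textstyle\sum_i\mathsf E'_i>\alpha n]X\bigr\|_2^2\le e^{-c\alpha\tau n+3\varepsilon\kappa n}.
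\]
As $\tau$ is a constant multiple of $\kappa$, this decays exponentially when $\varepsilon$ is small compared with $\alpha$. Since $\|\beta^{1/2}X'\|_1\le\|X'\|_2$ for all $X'$, we may discard this part of $X$.

The remainder is an orthogonal sum of at most $C^{\alpha n}\binom n{\le\alpha n}$ terms $\cG_{S^c}(Y)\otimes O$. Here $|S|\le\alpha n$, the operator $O$ belongs to a fixed orthonormal basis of $\cL(\bB_S)$, and $\|Y\|_2\le\|X\|_2$. Moreover,
\[
\beta^{1/2}\bigl(\cG_{S^c}(Y)\otimes O\bigr)=\cM\bigl(\rho^{1/2}(Y\otimes\rho_S^{1/2})\bigr)\,\beta_S^{-1/2}O.
\]
The last factor increases trace norms and Bures norms by at most $C^{\alpha n}$. So the error and the width in Lemma~\ref{lem:tangent} are multiplied by at most $C^{\alpha n}\binom n{\le\alpha n}e^{2\varepsilon\kappa n}$. The exponent in that lemma does not depend on our four parameters. Thinness follows for small $\alpha$ and $\kappa$.

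\medskip\noindent\textbf{Step 4: splitting an arbitrary input.}
Let $\psi\in\bA\otimes R$ be a unit vector, and let $\psi_0$ be its projection onto $\bA_0\otimes R$. For $K\ge K_0$, choose $\xi\in\bA_0\otimes R$ minimizing
\[
\|\psi_0-\xi\|^2+\frac{Q(\xi\xi^\dagger)}{2K}.
\]
Comparison with $\xi=0$ gives $Q(\xi\xi^\dagger)\le2K$. Write $Q[\cdot]$ for the action of the operator representing $Q$. The first-order condition is $\psi_0-\xi=M\xi$, where $M$ is the Hermitian part of $Q[\xi\xi^\dagger]/K$. In particular, $\langle\xi,\psi_0-\xi\rangle=Q(\xi\xi^\dagger)/K\ge0$, so $\|\xi\|\le1$.

The matrix $M$ is the Hermitian part of $Q^{1/2}[Y]$ for some $Y$ with $\|Y\|_2^2\le2/K$. By (G3) and \eqref{eq:good}, the set of all such matrices contains an $\eta$-net in operator norm, independent of $\psi$, of log-cardinality
\begin{equation}\label{eq:count}
\lesssim e^{S(\rho)+J-\kappa n/2}/(K\eta^2).
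\end{equation}
Let $M'$ be a net point with $\|M-M'\|_\infty\le\eta$, and let $\cV$ be the range of $\one[|M'|>\eta]$. Then $\psi-\xi$ is within $2\eta$ of $(\cV+\bA_0^\perp)\otimes R$. By \eqref{eq:Q},
\[
\dim\cV\le\frac{\|M'\|_2^2}{\eta^2}\le\frac{2\|Q\|_\infty}{K\eta^2}\lesssim e^{S(\rho)+3\delta n-\varepsilon\kappa n}.
\]
So $\cV$ is $\delta$-small. It is zero once $K>2\|Q\|_\infty/\eta^2$.

\medskip\noindent\textbf{Step 5: summing over thresholds.}
Apply Step 4 with $K_l=e^lK_0$ for $0\le l\le l_1$, where $l_1=O(n)$ is so large that $\cV=0$ at level $l_1$. Call the minimizers $\xi_l$, and put $\phi_l=\psi-\xi_l$. Then
\[
\psi\psi^\dagger=(\xi_0\psi^\dagger+\phi_0\xi_0^\dagger)+\sum_{l<l_1}\omega_l+\phi_{l_1}\phi_{l_1}^\dagger,\qquad\omega_l=\phi_l\phi_l^\dagger-\phi_{l+1}\phi_{l+1}^\dagger.
\]
As $\psi$ varies, the images of the first bracket are thin by Step 3. The images of the last term are thin by Lemma~\ref{lem:small}, applied to $\bA_0^\perp$.

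Fix $l<l_1$. Up to an error $C\eta$, the operator $\omega_l$ is supported on the $c\delta^2$-small subspace $\cV_l+\cV_{l+1}+\bA_0^\perp$. The logarithm of the number of possible subspaces obeys \eqref{eq:count} with $K=K_l$. Lemma~\ref{lem:small} applies to each of them. On the other hand,
\[
\omega_l=(\xi_{l+1}-\xi_l)\phi_l^\dagger+\phi_{l+1}(\xi_{l+1}-\xi_l)^\dagger.
\]
By Step 2, $\cM(\omega_l)$ is therefore within distance $\lesssim\eta$ of a Bures ball whose squared radius obeys \eqref{eq:radius} with $K=K_l$. The product of the bounds \eqref{eq:radius} and \eqref{eq:count} is
\[
\lesssim e^{I+(2\tau+4\delta-\kappa/2)n}\le e^{n(C_E-\kappa/8)}.
\]
By Lemma~\ref{lem:union}, the operators $\cM(\omega_l)$ form a thin family, uniformly in $l$. Summing the $O(n)$ terms proves Proposition~\ref{prop:word}, and with it Theorem~\ref{thm:main}(a).\qed

\subsection{Achievability for weakly low-noise channels}

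We prove Theorem~\ref{thm:main}(b). By \eqref{eq:singh}, only lower bounds are needed, and we may assume $C_E>0$. Take an optimal ensemble with $I(R\rangle BX)\ge0$, and fix $0<\delta<C_E/2$.

Apply the constant-composition coding theorem \cite{W99} to the classical-quantum channel $x\mapsto\cN(\rho_x)$. It gives $M\ge e^{n(I(X:B)-\delta)}$ strings that can be decoded with error $o(1)$. All have the same composition, with $x$ occurring $np_x+O(1)$ times. Let $\rho^{(1)},\dots,\rho^{(M)}$ be the corresponding product inputs. For any one of them we use the notation $\rho,\beta,\mu,D,J$ as before, restricting to supports. Irreducibility is not needed here.

\medskip\noindent\textbf{Positive coherent information.}
Purify the mixture $\bar\rho=M^{-1}\sum_j\rho^{(j)}$. By Fano's inequality and Holevo's bound, mixing raises both the input and the output entropy by $\log M-o(n)$. It raises the environment entropy by at most $\log M$. Hence
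\[
I(R\rangle B^n)\ge J-o(n)>0,\qquad I(R:B^n)\ge\log M+S(\rho)+J-o(n)\ge n(C_E-2\delta).
\]
Now \eqref{eq:HW} gives $C_{\ID}=C_E$.

\medskip\noindent\textbf{Zero coherent information.}
Here $J=O(1)$ and $\log M+S(\rho)\ge n(C_E-\delta)-O(1)$. Let $\psi$ be a complex Gaussian input vector with covariance $\rho$. We first show that
\begin{equation}\label{eq:fluct}
\E\|\cN^{\otimes n}(\psi\psi^\dagger)-\beta\|_1\ge c.
\end{equation}

View $\Psi=V\psi$ as a matrix from $\bE$ to $\bB$, in an eigenbasis of $\mu$. Let $\psi'$ be an independent copy of $\psi$, with matrix $\Psi'$. The vectors $(\psi+i^k\psi')/\sqrt2$ have the same law as $\psi$. By polarization, twice the left side of \eqref{eq:fluct} is at least
\[
\E\|\Psi\Psi'^\dagger\|_1\ge\E\Tr|\Psi||\Psi'|=\bigl\|\E|\Psi|\bigr\|_2^2\ge\bigl(\E\Tr|\Psi|\mu^{1/2}\bigr)^2.
\]

Let $s$ be the standard deviation of $D$. It is either zero or of order $\sqrt n$. Let $f$ be the tent function of height $1$ on $[J-1,J+2s+1]$. Then $\E f(D)\ge c$, by the central limit theorem if $s>0$. With $\Psi_f=f(D)V\psi$, H\"older's inequality with exponents $4,4,2$ gives
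\[
c\le\E\Tr\Psi_f^\dagger\Psi\le\bigl(\E\|\Psi_f\mu^{-1/4}\|_4^4\bigr)^{1/4}\bigl(\E\|\Psi\|_2^2\bigr)^{1/4}\bigl(\E\Tr|\Psi|\mu^{1/2}\bigr)^{1/2}.
\]
The middle factor is $1$, so it suffices to bound the first. Wick's formula gives
\[
\E\|\Psi_f\mu^{-1/4}\|_4^4=\|\Tr_BWW^\dagger\|_2^2+\|\Tr_EWW^\dagger\|_2^2,
\]
where $W=f(D)\mu^{-1/4}V\rho^{1/2}=f(D)e^{-D/4}\beta^{-1/4}V\rho^{1/2}$. Each summand is the fourth power of a norm of $W$ that is invariant under the product unitaries $e^{iyD}$. The first norm equals $1$ at $\mu^{-1/4}V\rho^{1/2}$, and the second equals $1$ at $\beta^{-1/4}V\rho^{1/2}$. The Fourier transforms of $f(u)$ and $f(u)e^{-u/4}$ have bounded $L^1$ norms. For the tent this is classical, and the second function is bounded in $H^1(\mathbb R)$ because $J=O(1)$. Fourier inversion bounds both summands, which proves \eqref{eq:fluct}.

Now take independent Gaussian vectors $\psi_j$ with covariances $\rho^{(j)}\one[\rho^{(j)}\le e^{-S(\rho)+\delta n}]$. This truncation changes \eqref{eq:fluct} by $o(1)$. Put
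\[
\omega=\frac1M\sum_j\psi_j\psi_j^\dagger,\qquad\bar\beta=\E\cN^{\otimes n}(\omega).
\]
Apply the square-root instrument of the decoder to $\cN^{\otimes n}(\omega)-\bar\beta$. By the gentle measurement lemma \cite{W99}, it places the $M$ summands in orthogonal blocks, up to an expected error $o(1)$. Hence $\E\|\cN^{\otimes n}(\omega)-\bar\beta\|_1\ge c-o(1)$.

For a fixed effect $\Lambda$, the variable $\Tr\Lambda\cN^{\otimes n}(\omega)$ is a Gaussian quadratic form. Its matrix is positive, with trace at most $1$ and norm at most $1/r$, where $r=Me^{S(\rho)-\delta n}\ge ce^{n(C_E-2\delta)}$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr\bigl[|\Tr\Lambda(\cN^{\otimes n}(\omega)-\bar\beta)|>t\bigr]\le2e^{-ct^2r}\qquad(0<t<1).
\end{equation}
The variable $\|\cN^{\otimes n}(\omega)-\bar\beta\|_1$ has bounded second moment, and $\Tr\omega\to1$ in probability. So there is a constant $t>0$ such that, with probability at least $c$,
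\[
\Tr(\cN^{\otimes n}(\omega)-\bar\beta)_+\ge10t\qquad\text{and}\qquad|\Tr\omega-1|\le t.
\]

Draw $\lceil e^{c'r}\rceil$ independent copies $\omega_i$, with $c'>0$ small. Let $\Lambda_i=\one[\cN^{\otimes n}(\omega_i)-\bar\beta>0]$. With high probability, a constant fraction of the copies have the two properties above. By \eqref{eq:bern} and a union bound, with high probability also $\Tr\Lambda_i\cN^{\otimes n}(\omega_j)\le\Tr\Lambda_i\bar\beta+t$ for all $i\neq j$.

Among the good copies, a constant fraction have $\Tr\Lambda_i\bar\beta\in[a,a+t]$ for one multiple $a$ of $t$. After normalization they form a code with $1-\lambda_1=a+8t$ and $\lambda_2=a+3t$. One value of $a$ occurs for infinitely many $n$. Thus $C_{\ID}^\dagger\ge C_E-2\delta$, and $\delta$ was arbitrary.\qed

\subsection{Examples and superadditivity}

\begin{corollary}\label{cor:examples}
Let $\cN$ be injective as a linear map. Then a unique input state $\rho_*$ attains $C_E(\cN)$, and
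\[
C^\dagger_{\ID}(\cN)<C_E(\cN)\quad\Longleftrightarrow\quad C_E(\cN)<S(\rho_*).
\]
In particular, $C_{\ID}\le C_{\ID}^\dagger<C_E$ for the following channels:
\begin{itemize}
\item the depolarizing channel $X\mapsto(1-p)X+p\Tr(X)\one/d$ whenever $0<C_E<\log d$, which for qubits includes all $p_0<p<1$, where $p_0\approx0.2524$ is the hashing point;
\item the erasure channel in dimension $d\ge2$ with erasure probability $1/2<p<1$;
\item the qubit amplitude damping channel with damping probability $1/2<p<1$.
\end{itemize}
\end{corollary}

\begin{proof}
The mutual information is the sum of the concave function $S(\rho)-S(\cN^c(\rho))$ and the strictly concave function $S(\cN(\rho))$. So $\rho_*$ is unique. Its coherent information is $C_E-S(\rho_*)$. If this is non-negative, Theorem~\ref{thm:main}(b) applies.

Suppose it is negative. Since $\cN^*$ is surjective, the decomposition in Section~\ref{sec:red} has a single block. The proof of Theorem~\ref{thm:main}(a) then uses its hypothesis only for the one-state ensemble $\{\rho_*\}$, so its conclusion holds.

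The listed channels are injective. For the first two, covariance gives $\rho_*=\one/d$, and the erasure channel has $C_E=2(1-p)\log d$. For amplitude damping, covariance makes $\rho_*$ diagonal. Its excited population $t$ lies in $(0,1)$, because $C_E>0$. With $h_2$ the binary entropy, the coherent information is $h_2((1-p)t)-h_2(pt)$. This is negative, since $(1-p)t<pt<1-(1-p)t$.
\end{proof}

The superadditivity argument of \cite{S2} now applies to every channel in Theorem~\ref{thm:main}(a).

\begin{corollary}\label{cor:super}
If $\cN$ is not weakly low-noise and $m>\dim A$, then
\[
C_{\ID}(\cN\otimes\id_m)>C_{\ID}(\cN)+C_{\ID}(\id_m).
\]
\end{corollary}

\begin{proof}
Tensor an optimal input for $\cN$ with a maximally entangled input for $\id_m$. The coherent information is at least $\log m-\log\dim A>0$. By \eqref{eq:HW}, the left side is at least $C_E(\cN)+2\log m$. The right side is smaller, by Theorem~\ref{thm:main}(a) and \eqref{eq:singh}.
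\end{proof}

\section{Discussion}\label{sec:disc}

Whether $C_E$ is the optimal strong converse bound for identification is decided by a condition on a single channel use. The coherent information constraint of Hayden and Winter, once extended to ensembles and to the case of equality, is necessary for any classical identification code to reach the rate $C_E$.

Two questions remain. First, we have not determined $C_{\ID}$ or $C^\dagger_{\ID}$ for channels that are not weakly low-noise, and our proof gives no useful numerical value of $\kappa$. Second, when the best optimal ensemble has coherent information exactly zero, our codes only keep $\lambda_1+\lambda_2$ bounded away from one. We do not know in general when $C_E$ is then achievable with vanishing errors. The erasure channel with erasure probability $1/2$ is a natural test case.

\end{document}
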